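\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathfrak C}
\newcommand{\fs}{\mathfrak s}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A critical sparsity for the LASSO]{A critical sparsity for the LASSO in the mixture model for designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction error of the LASSO when the columns of an $n\times p$ design are normalized draws from a Gaussian mixture with $K=o(n)$ incoherent centers and $m$ columns per cluster. For this model, Assoweh, Caron and Chr\'etien stated a bound of order $\lambda^2s$, plus a correction that is zero when the $s$ active columns are the best representatives of distinct clusters.

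We compute the error for such signals, with equal and large amplitudes, when $m$ is superpolynomial in $n$, $s\to\infty$, the cluster radius $\tau$ tends to $0$, and $\lambda\gtrsim\sigma\sqrt{\log m}$. For orthonormal centers and $n/(2s\log m)\to\kappa\in(0,\infty)\setminus\{1\}$, the error is equivalent to
\[
\frac{\max(1,\kappa)}{|1-\kappa|}\,\lambda^2s+\sigma^2\min(n,2s\log m).
\]
Near $\kappa=1$ it has a peak. If $\tau$ does not decrease too fast, the height of the peak is equivalent to $\lambda^2s/\tau^2$, the largest error that any regression vector can produce. For smaller $\tau$ we give an example that meets their conditions on the design and the signal, has zero correction, and has error at least of order $\lambda^2s^2$.
\end{abstract}

\section{Introduction}

Consider the regression model $y=X\beta+z$, where $X\in\R^{n\times p}$ has unit columns and $z\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of $X$. The LASSO \cite{Tib} and its prediction error are
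\[
\hat\beta\in\operatorname*{Argmin}_{\gamma\in\R^p}\ \tfrac12\|y-X\gamma\|^2+\lambda\|\gamma\|_1,
\qquad \E=\|X(\hat\beta-\beta)\|^2 .
\]
Here $\|\cdot\|$ is the Euclidean or the operator norm. Cand\`es and Plan \cite{CP} proved the fast rate $\E\lesssim\lambda^2s$ for incoherent designs, $\lambda\asymp\sigma\sqrt{\log p}$, and sufficiently sparse $\beta$ with $s$ random locations and signs.

To allow almost parallel columns, Assoweh, Caron and Chr\'etien \cite{ACC} draw the columns from a Gaussian mixture and ask for incoherence of the centers only. They move the coefficients of each cluster onto the column closest to its center, which gives a proxy $\beta^*$ with $s^*$ nonzero entries. Their main bound has the form
\begin{equation}\label{acc}
\E\le C\lambda^2s^*+C\lambda s^*\|X(\beta^*-\beta)\|+\|X(\beta^*-\beta)\|^2 .
\end{equation}
The variance inside the clusters must be small, and the sample size need only be of order $\log p$, provided that the centers can be incoherent. The underlying idea is that tight clusters should behave like their centers.

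The present paper determines how far this idea can go. We take the case most favorable to \eqref{acc}, namely $\beta=\beta^*$, and compute $\E$ for clusters of large size $m$ when $n\asymp s\log m$. The bias of the LASSO on the centers is multiplied by a factor that does not tend to $1$ with the variance, and this factor diverges at a critical sparsity $s_c\sim n/(2\log m)$. In a range of radii, tighter clusters give a \emph{larger} error at $s_c$. It follows that \eqref{acc} can fail by a factor of order $s$.

The mechanism is geometric. Let $\fs^2$ be the variance inside a cluster. In most directions a large cluster looks like a ball of radius $\fs\sqrt{2\log m}$, while each active column sticks out by about $\fs\sqrt n$ in a direction of its own. A dual certificate must see all $s$ active columns beyond their balls. Since one vector can have cosine only about $s^{-1/2}$ with $s$ nearly orthogonal directions, the comparison is between $\sqrt{n/s}$ and $\sqrt{2\log m}$, and $\fs$ cancels. Near equality, the certificate is almost orthogonal to the centers and must be very long.

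\section{Known results on the LASSO}

\subsection{Background}
We use the standard dual description of the residual. Let
\[
P=\{w\in\R^n:\|X^\top w\|_\infty\le1\}.
\]

\begin{lem}\label{dual}
The vector $\hat w=(y-X\hat\beta)/\lambda$ is the projection of $y/\lambda$ onto $P$, and $\E=\|z-\lambda\hat w\|^2$. Moreover, $\|y-X\hat\beta\|$ is nondecreasing in $\lambda$.
\end{lem}
\begin{proof}
The optimality conditions give $\hat w\in P$ and $\ip{X\hat\beta}{\hat w}=\|\hat\beta\|_1\ge\ip{X\hat\beta}{w}$ for all $w\in P$. So $y/\lambda-\hat w$ is normal to $P$ at $\hat w$. Comparing the objectives at the minimizers for two penalties shows that $\|\hat\beta\|_1$ is nonincreasing, and then that the residual norm is nondecreasing.
\end{proof}

\subsection{Statistical viewpoint}
Upper bounds adapted to correlated columns are given in \cite{HL,DHL}, and estimators that cluster the columns first are studied in \cite{BRGZ}. The simulations of \cite{HL} use noisy copies of the covariates, as we do here.

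Lower bounds on specially built designs appear in \cite{CP,DHL,ZWJ}. The coherent example of \cite[Section 2.2]{CP} rests on cancellation between nearly collinear active columns. In our setting the active columns are well conditioned. Bellec \cite{Bel} and van de Geer \cite{vdG} proved lower bounds in terms of the large signal bias and of compatibility constants. Bellec's large signal bias is the effect at work here, but these papers do not evaluate it for the mixture model.

The location $n=2s\log m$ is the classical $\ell_1$ threshold \cite{DT,Wai}, with the cluster size in place of $p$. For i.i.d.\ designs, the \emph{estimation} error is known to diverge at the $\ell_1$ transition \cite{DMM}. Exact asymptotics for correlated Gaussian designs \cite{CMW,Hua} concern $n\asymp p$ and well conditioned covariances. The shape of our formula recalls the double descent of interpolating estimators \cite{HMRT,LW}, which concerns out-of-sample error at vanishing penalty. We know of no earlier sharp evaluation of $\E$ in the mixture model.

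One ingredient of our proof is classical: a Gaussian polytope contains a large Euclidean ball \cite{Glu}. This is the quotient property of compressed sensing \cite{Woj}. We apply it to each cluster separately, with the sharp radius.

\section{The mixture model and a sketch of the main result}

\subsection{The mixture model}
Let $\CC\in\R^{n\times K}$ have unit columns $\CC_k$, and let $g_{kj}$, $k\le K$, $j\le m$, be independent $\mathcal N(0,I_n)$ vectors. The $p=Km$ columns of $X$ are
\[
X_{kj}=\frac{\CC_k+\fs g_{kj}}{r_{kj}},\qquad r_{kj}=\|\CC_k+\fs g_{kj}\|,\qquad \fs>0 .
\]
We call $\tau=\fs\sqrt n$ the radius of the clusters.

Fix a set $S$ of $s$ clusters, signs $\epsilon\in\{-1,1\}^S$ and an amplitude $M>0$. For $k\in S$, the \emph{representative} $X_{kj_k}$ is the column of cluster $k$ closest to $\CC_k$. We take
\[
\beta_{kj_k}=M\epsilon_k\quad(k\in S),\qquad \beta_{kj}=0\ \text{ otherwise}.
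\]
This vector equals its proxy $\beta^*$. Our results hold for fixed $S$ and $\epsilon$, hence also for random ones that are independent of the $g_{kj}$ and $z$ and satisfy Assumption \ref{a1} below.

Let $R$ be the expected minimum of $m$ independent $\chi_{n-1}$ variables, and put
\[
s_c=\frac{R^2}{2\log m},\qquad \eta^2=\frac1s+\frac Kn+\frac{\log n}{\log m}.
\]
In our regime $R^2=n(1+O(\eta))$.

\subsection{Main result}

\begin{theo}[Sketch]\label{sketch}
Suppose that the centers are orthonormal, $\eta\to0$, $\tau\to0$ and $\lambda\gtrsim\sigma\sqrt{\log m}$. The following hold with probability tending to one.
\begin{enumerate}[\rm(a)]
\item If $n/(2s\log m)\to\kappa\in(0,\infty)\setminus\{1\}$ and $M\tau/\lambda\to\infty$, then
\[
\E=(1+o(1))\Big(\frac{\max(1,\kappa)}{|1-\kappa|}\,\lambda^2s+\sigma^2\min(n,2s\log m)\Big).
\]
\item If $|s-s_c|\le1$ and $M\tau^4/\lambda\to\infty$, then $\E\gtrsim\lambda^2s/(\tau^2+\eta^2)$. If also $\eta=o(\tau)$, then $\E=(1+o(1))\lambda^2s/\tau^2$.
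\end{enumerate}
\end{theo}

Both parts follow from Theorems \ref{curve} and \ref{peak} below, after passing to subsequences in (a).

\section{A general result and its proof}

\subsection{A more general result}

\subsubsection{Assumptions}
Fix $A\ge2$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $A$ and may change from line to line.

\begin{ass}\label{a1}
We have $\|\CC_S^\top\CC_S-I\|\le1/2$, and the vector $w_\CC=\CC_S(\CC_S^\top\CC_S)^{-1}\epsilon$ satisfies $\|\CC^\top w_\CC\|_\infty\le1$.
\end{ass}

\begin{ass}\label{a2}
We have $A^{-1}\le n/(2s\log m)\le A$, and $\eta$ and $\tau$ are at most a sufficiently small constant.
\end{ass}

\begin{ass}\label{a3}
We have $\lambda\ge A^{-1}\sigma\sqrt{\log m}$.
\end{ass}

Assumption \ref{a1} holds for orthonormal centers. It also holds with high probability for random $S$ and $\epsilon$ when $\CC$ satisfies the coherence and sparsity conditions of \cite[Section 3]{CP}. Assumption \ref{a3} covers the usual tuning. We put
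\begin{gather*}
a=\sqrt{2\log m},\qquad q=\fs a\sqrt s,\qquad r=\sqrt{1+\tau^2},\qquad \delta=\eta(\eta+\tau),\\
\kappa=\frac{s_c}{s},\qquad b=\frac{\|w_\CC\|}{\sqrt s},\qquad \nu=\frac{\sigma\sqrt n}{\lambda\sqrt s},\qquad \mu=\frac{Mq}{\lambda}.
\end{gather*}
Then $2/3\le b^2\le2$ and $\nu\le C$. Section \ref{norms} shows that $R=\sqrt n(1+O(\eta))$, and clearly $R\le\sqrt n$. Hence
\[
\kappa=(1+O(\eta))\frac{n}{2s\log m},\qquad q\asymp\tau,\qquad q\sqrt\kappa=\fs R\le\tau .
\]

\subsubsection{The general theorems}
The first theorem gives the exact first-order error, including at intermediate amplitudes.

\begin{theo}\label{curve}
Consider a sequence of problems satisfying Assumptions \ref{a1}--\ref{a3}, with $\eta\to0$, $\tau\to0$ and $(\kappa,b,\nu,\mu)\to(\bar\kappa,\bar b,\bar\nu,\bar\mu)$.
\begin{enumerate}[\rm(i)]
\item If $0<\bar\mu<\infty$, then $\E/(\lambda^2s)\to\bar b^2+u_*^2+(t_*-\bar\nu)^2$ in probability, where $(u_*,t_*)$ minimizes
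\[
\tfrac12u^2+\tfrac12(t-\bar\nu)^2+\bar\mu\Big(\sqrt{\bar b^2+u^2+t^2}-\sqrt{\bar\kappa}\,u\Big)_+ .
\]
\item If $\bar\mu=\infty$ and $\bar\kappa\ne1$, then, in probability,
\[
\frac{\E}{\lambda^2s}\to\frac{\max(1,\bar\kappa)}{|1-\bar\kappa|}\,\bar b^2+\frac{\bar\nu^2}{\max(1,\bar\kappa)} .
\]
\end{enumerate}
\end{theo}

The second theorem describes the peak.

\begin{theo}\label{peak}
Let Assumptions \ref{a1}--\ref{a3} hold, and put $\theta^2=|1-\kappa|+\tau^2+\eta^2$. Suppose that $\theta\le c$ and $\mu\ge\theta^{-3}$.
\begin{enumerate}[\rm(i)]
\item With probability at least $1-C/n$, we have $\E\ge c\lambda^2s/\theta^2$. On the same event, this lower bound also holds for the LASSO run with any penalty larger than $\lambda$.
\item If $\eta\le c\theta$, then $\E\le C\lambda^2s/\theta^2$ with probability at least $1-C/n$.
\item Along a sequence with $\tau\to0$, $|1-\kappa|+\eta^2=o(\tau^2)$ and $\mu\tau^3\to\infty$, the ratio $\tau^2\E/(\lambda^2s)$ tends to $1$ in probability. So does its supremum over all regression vectors in $\R^p$.
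\end{enumerate}
\end{theo}

Part (iii) says that, at the critical sparsity, the signals for which \eqref{acc} has no correction are asymptotically the worst of all signals, sparse or not.

\begin{cor}\label{counter}
Fix $c_0>0$ and let $K\to\infty$. Take orthonormal centers,
\begin{gather*}
m=\lceil e^K\rceil,\qquad n=\lfloor c_0K^2/\log K\rfloor,\qquad \lambda\ge\sigma\sqrt{\log m},\\
0<\tau\le s^{-1/2},\qquad M\ge2\lambda s^{3/2}/\tau .
\end{gather*}
The following hold with probability tending to one, with constants depending on $c_0$.
\begin{enumerate}[\rm(i)]
\item If $s$ is the integer nearest to $s_c$, then $\E\ge c\lambda^2s^2$.
\item If $C\le|s-s_c|\le cs_c$, then $\E\asymp\lambda^2s^2/|s-s_c|$.
\end{enumerate}
\end{cor}
\begin{proof}
We have $s_c\sim c_0K/(2\log K)$, so $\eta^2\asymp1/s$ and $\theta^2\asymp(1+|s-s_c|)/s$. Also $\mu\ge s^{3/2}\ge\theta^{-3}$. Apply Theorem \ref{peak}.
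\end{proof}

\begin{rem}[Failure of \eqref{acc}]
Take $\lambda=2\sigma\sqrt{2\alpha\log p}$ with $\alpha\ge1$, choose $S$ and $\epsilon$ uniformly, and permute the columns at random. For small $c_0$, the example in Corollary \ref{counter}(i) meets all the conditions that \cite[Section 4]{ACC} puts on the design and the signal:
\begin{itemize}
\item the centers have coherence $0$ and $\|\CC\|=1$;
\item $K\le\log p$, $n/\log p\to\infty$ and $s\le c_0K/\log K$;
\item the cluster size exceeds every power of $\log p$;
\item the support and the signs are uniform;
\item $\fs$ is as small as desired.
\end{itemize}
Their auxiliary probability parameter can be set to $1/p$, so that \eqref{acc} is asserted with probability tending to one. It gives $\E=O(\lambda^2s)$, whereas $\E\ge c\lambda^2s^2$. Reading $s^*$ as $K$ would not help, since $K=o(s^2)$.

We have set aside one hypothesis of \cite{ACC}, a positive lower bound on a numerical constant $C_{col}$. It does not involve the design, and as printed it cannot hold, because the formula for $C_{col}$ is negative throughout the stated parameter range. The gap in their argument is the requirement that $\|X_{T^c}^\top X_T(X_T^\top X_T)^{-1}\epsilon\|_\infty$ be small, where $T$ is the support. When $\fs$ is small, any other column of an active cluster contributes a value close to $\pm1$.
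\end{rem}

\begin{rem}[Other tunings]\label{tuning}
Since $n\asymp s\log m$, the estimator $y$ already has error $O(\sigma^2s\log m)$. By \eqref{outer} below, so does the LASSO with $\lambda\le\tau\sigma\sqrt{\log m}$. In the isotropic model, the failure therefore concerns the usual range of penalties and can be avoided by a far smaller one.

This remedy can disappear if the clusters have different covariances. In Corollary \ref{counter}(i) take $\lambda=\lambda_0=\sigma\sqrt{\log m}$, and replace $(X,\beta)$ by $(\operatorname{diag}(X,I_m),(\beta,0))$. This adds $m$ observations and $m$ unperturbed singleton clusters, and the LASSO decouples. For penalties at least $\lambda_0$, Theorem \ref{peak}(i) applies to the first block. For smaller penalties, the second block has error at least $\sigma^2\#\{i:|z_{n+i}|\ge\lambda_0+\sigma\}$, and this count is binomial with mean $m^{1/2-o(1)}$. So, with probability tending to one, every penalty gives an error of at least $c\sigma^2s^2\log p$, although the sample size now far exceeds $s^2\log p$.
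\end{rem}

\subsection{Preliminaries: the geometric conditions}
Let $\Pi$ be the orthogonal projector onto the span $V$ of all the centers. Define
\[
G=(\epsilon_kg_{kj_k})_{k\in S}\in\R^{n\times s},\qquad B=(I-\Pi)G,\qquad U=B(B^\top B)^{-1}.
\]
Thus $G^\top U=I$ and $\CC^\top U=0$. Let $v=B\one/\|B\one\|$, and let $e$ be the unit vector along the component of $z$ orthogonal to $V$ and to the range of $G$. The vectors $w_\CC$, $v$ and $e$ are pairwise orthogonal. Write $\zeta=z/(\lambda\sqrt s)$, $r_k=r_{kj_k}$ and $\rho(w)=\|w\|/\sqrt s$.

\begin{prop}\label{geo}
Under Assumptions \ref{a1}--\ref{a3}, with probability at least $1-C/n$,
\begin{gather}
\max_{k,j}|r_{kj}-r|\le C\fs a\le Cq\eta,\qquad \|\zeta-\nu e\|\le C\eta,\label{radii}\\
\|\CC^\top w\|_\infty+q(1-C\eta^2)\rho(w)\le r+Cq\eta\qquad\text{for all }w\in P,\label{outer}\\
\|\Pi G\|\le C\eta\sqrt n,\qquad \|U\|\le C/\sqrt n,\label{spec}\\
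\|B\one\|=R\sqrt s\,(1+O(\delta)),\qquad \|U\one\|=R^{-1}\sqrt s\,(1+O(\delta)).\label{ones}
\end{gather}
Moreover, let $w$ be a measurable function of $z$ and $(g_{kj_k})_{k\in S}$. Outside an event of probability $C/n$, the inequality
\begin{equation}\label{inner}
\|\CC^\top w\|_\infty+q(1+C\eta^2)\rho(w)\le r-Cq\eta
\end{equation}
implies $|\ip{X_{kj}}{w}|\le1$ for every column that is not a representative.
\end{prop}
\begin{proof}
See Section \ref{check}.
\end{proof}

For the rest of this section we work on the event where \eqref{radii}--\eqref{ones} hold.

\subsection{The prediction error}

\subsubsection{Reduction to a few coordinates}
For $w\in\R^n$, define
\[
Q(w)=\Big\|\frac w{\sqrt s}-\zeta\Big\|^2,\qquad
D(w)=\frac1{sq}\sum_{k\in S}r_k\big(1-\epsilon_k\ip{X_{kj_k}}{w}\big).
\]
By Lemma \ref{dual}, $\E=\lambda^2sQ(\hat w)$, and $\hat w$ minimizes
\[
\frac12Q(w)+\frac M{\lambda s}\sum_{k\in S}\big(1-\epsilon_k\ip{X_{kj_k}}{w}\big)
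\]
over $P$. Each summand is nonnegative on $P$, and $r_k=1+O(\tau)$. Therefore
\begin{equation}\label{basic}
\tfrac12Q(\hat w)+\mu(1-C\tau)D(\hat w)\le\tfrac12Q(w)+\mu(1+C\tau)D(w)\qquad(w\in P).
\end{equation}
To a vector $w$ we attach $\rho=\rho(w)$ and
\[
\rho_V=\frac{\|\Pi w\|}{\sqrt s},\qquad u=\frac{\ip vw}{\sqrt s},\qquad
x_k=\epsilon_k\ip{\CC_k}{w},\qquad x=\frac1s\sum_{k\in S}x_k .
\]
Assumption \ref{a1} gives $|x|\le2\rho_V$.

\begin{lem}\label{lower}
Every $w\in P$ satisfies, with the convention $0/0=0$,
\begin{align}
D(w)&\ge\rho-\sqrt\kappa\,u-C(\eta+\eta\rho_V+\delta\rho),\label{L1}\\
D(w)&\ge(1-\sqrt\kappa)\rho+c\rho_V^2/\rho-C(\eta+\delta\rho),\label{L2}\\
1-x&\le q\big(D(w)+(\sqrt\kappa+C\eta)\rho+C\eta\big).\label{L3}
\end{align}
\end{lem}
\begin{proof}
By definition, $sqD(w)=\sum_{k\in S}(r_k-x_k)-\fs\ip{G\one}{w}$. Split $G=B+\Pi G$ and use \eqref{radii}, \eqref{spec}, \eqref{ones} and $\fs R=q\sqrt\kappa$. This gives
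\[
D(w)=\frac{r-x}q-\sqrt\kappa\,u+O(\eta+\eta\rho_V+\delta\rho),
\]
and \eqref{L3} follows because $r\ge1$. By \eqref{outer}, $(r-x)/q\ge\rho-C(\eta+\eta^2\rho)$, which yields \eqref{L1}. Finally, $v\perp V$ implies $u\le\rho-\rho_V^2/(2\rho)$, and $C\eta\rho_V\le\sqrt\kappa\rho_V^2/(4\rho)+C^2\eta^2\rho/\sqrt\kappa$. Hence \eqref{L1} implies \eqref{L2}.
\end{proof}

The next lemma supplies the points of $P$ to be used in \eqref{basic}.

\begin{lem}\label{test}
There is a constant $C_1$ with the following property. Let $u_0,D_0\ge0$ and $t_0\in\R$ be deterministic, and set
\[
x_0=r-q(\sqrt\kappa\,u_0+D_0),\qquad \rho_0^2=b^2x_0^2+u_0^2+t_0^2 .
\]
Suppose that
\begin{equation}\label{adm}
x_0\ge0\qquad\text{and}\qquad \sqrt\kappa\,u_0+D_0\ge\rho_0+C_1(\eta+\delta\rho_0).
\end{equation}
Then, with probability at least $1-C/n$, some $w\in P$ has $D(w)=D_0$ and
\[
\sqrt{Q(w)}\le\sqrt{b^2x_0^2+u_0^2+(t_0-\nu)^2}+C(\eta+\delta u_0).
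\]
\end{lem}
\begin{proof}
Take $w=x_0w_\CC+Uf+\sqrt s\,t_0e$, where
\[
f=\fs^{-1}\big((r_k)_{k\in S}-(x_0+qD_0)\one\big)-x_0G^\top w_\CC .
\]
Then $\|\CC^\top w\|_\infty=x_0$, and $r_k(1-\epsilon_k\ip{X_{kj_k}}{w})=qD_0$ for each $k\in S$. Thus $D(w)=D_0$. Since $0\le qD_0\le r\le2r_k$, we also have $|\ip{X_{kj_k}}{w}|\le1$.

By \eqref{radii} and \eqref{spec}, $\|f-Ru_0\one\|\le C\eta\sqrt{ns}$. So \eqref{spec} and \eqref{ones} give $\|Uf\|/\sqrt s=u_0+O(\eta+\delta u_0)$. The three summands of $w$ are orthogonal. Together with \eqref{radii}, this gives the bound on $Q(w)$, and also $\rho(w)=\rho_0+O(\eta+\delta\rho_0)$. For $C_1$ large enough, \eqref{adm} now implies \eqref{inner}, so $w\in P$.
\end{proof}

\subsubsection{Proof of Theorem \ref{curve}}
All statements in this proof hold with probability tending to one. On $\R^3$ define
\[
H=\bar b^2+u^2+(t-\bar\nu)^2+\xi^2,\qquad
\psi=\Big(\sqrt{\bar b^2+u^2+t^2+\xi^2}-\sqrt{\bar\kappa}\,u\Big)_+ .
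\]
Call a fixed triple $(u_0,t_0,D_0)$ \emph{admissible} if $u_0,D_0\ge0$ and
\[
D_0>\sqrt{\bar b^2+u_0^2+t_0^2}-\sqrt{\bar\kappa}\,u_0 .
\]
For such a triple $x_0\to1$, so \eqref{adm} eventually holds. Lemma \ref{test} then gives $w\in P$ with $D(w)=D_0$ and $Q(w)\le H(u_0,t_0,0)+o(1)$.

\emph{Step 1: $\rho(\hat w)$ and $D(\hat w)$ are bounded.} If $\bar\mu<\infty$, this follows from \eqref{basic} with any admissible triple. If $\bar\mu=\infty$ and $\bar\kappa>1$, there is an admissible triple with $D_0=0$, and \eqref{basic} gives $Q(\hat w)=O(1)$ and $D(\hat w)\to0$. If $\bar\mu=\infty$ and $\bar\kappa<1$, then \eqref{basic} gives $D(\hat w)\le D_0+o(1)$, and \eqref{L2} bounds $\rho(\hat w)$.

\emph{Step 2: the coordinates of $\hat w$.} By Step 1 and \eqref{L3}, $1-x=O(q)$. By \eqref{outer}, $|x_k|\le1+O(q)$ for every $k\in S$. Hence
\[
\sum_{k\in S}|x_k-1|=s(1-x)+2\sum_{k\in S}(x_k-1)_+=O(sq),
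\]
and so $\|\CC_S^\top\hat w-\epsilon\|^2=O(sq)$. Therefore
\[
\ip{\hat w-w_\CC}{w_\CC}=\ip{\CC_S^\top\hat w-\epsilon}{(\CC_S^\top\CC_S)^{-1}\epsilon}=O(s\sqrt q).
\]
The coordinate of $\hat w/\sqrt s$ along $w_\CC/\|w_\CC\|$ is thus $\bar b+o(1)$. Let $\hat u$ and $\hat t$ be its coordinates along $v$ and $e$, let $\hat\xi$ be the norm of the remaining component, and put $\omega=(\hat u,\hat t,\hat\xi)$. By \eqref{radii}, \eqref{L1} and $D(\hat w)\ge0$,
\[
Q(\hat w)=H(\omega)+o(1),\qquad D(\hat w)\ge\psi(\omega)-o(1).
\]

\emph{Step 3: the limit.} Let $h>0$ be arbitrary.

Suppose first that $\bar\mu<\infty$. The function $F=H/2+\bar\mu\psi$ is strongly convex. Its minimizer is $\omega_*=(u_*,t_*,0)$, and $u_*\ge0$. The triple $(u_*,t_*,\psi(\omega_*)+h)$ is admissible, so \eqref{basic} gives $F(\omega)\le F(\omega_*)+\bar\mu h+o(1)$. Hence $\omega\to\omega_*$, which proves (i).

Next let $\bar\mu=\infty$ and $\bar\kappa<1$. Now $\psi$ is coercive, with unique minimizer $\omega_*=(\bar b\sqrt{\bar\kappa/(1-\bar\kappa)},0,0)$. The same choice of triple gives $\psi(\omega)\le\psi(\omega_*)+h+o(1)$. So $\omega\to\omega_*$, and $H(\omega_*)=\bar b^2/(1-\bar\kappa)+\bar\nu^2$.

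Finally let $\bar\mu=\infty$ and $\bar\kappa>1$. Then $\omega$ is bounded and $\psi(\omega)\to0$. On $\{\psi=0\}$ we have $(\bar\kappa-1)u^2\ge\bar b^2+t^2$, so
\[
H\ge\frac{\bar\kappa\bar b^2}{\bar\kappa-1}+\frac{t^2}{\bar\kappa-1}+(t-\bar\nu)^2\ge\frac{\bar\kappa\bar b^2}{\bar\kappa-1}+\frac{\bar\nu^2}{\bar\kappa}.
\]
This proves the lower bound. For the matching upper bound, apply \eqref{basic} with the admissible triple
\[
D_0=0,\qquad t_0=\bar\nu(1-1/\bar\kappa),\qquad u_0=h+\sqrt{(\bar b^2+t_0^2)/(\bar\kappa-1)},
\]
and let $h\to0$. \qed

\begin{rem}
The last upper bound uses a point of $P$ at which every term of $D$ vanishes. It therefore holds for arbitrary amplitudes with the same support and signs. When $\bar\kappa>1$, the formula in Theorem \ref{curve}(ii) is thus the exact worst case over all amplitudes.
\end{rem}

\subsubsection{Proof of Theorem \ref{peak}}
Note that $|1-\sqrt\kappa|\le\theta^2$, $\delta\le2\theta^2$ and $\|\zeta\|\le C$. Below, $\rho$, $\rho_V$ and $x$ refer to $\hat w$.

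(i) Take $u_0=1/(2\theta)$, $t_0=0$ and $D_0=C_2\theta$. We have $q\sqrt\kappa u_0\le1/2$, so $x_0\ge0$ when $\theta$ is small. Also $\rho_0\le u_0+b^2x_0^2/(2u_0)\le u_0+C\theta$. Hence \eqref{adm} holds for a large enough constant $C_2$. The resulting $w$ has $Q(w)\le C/\theta^2$. By \eqref{basic} and $\mu\ge\theta^{-3}$,
\begin{equation}\label{Dsmall}
D(\hat w)\le C\theta .
\end{equation}
Now \eqref{L2} gives $\rho_V^2\le C\theta\rho(1+\theta\rho)$. Inserting this and $|x|\le2\rho_V$ in \eqref{L3}, we obtain
\[
1\le C\sqrt{\theta\rho(1+\theta\rho)}+C\theta\rho+C\theta^2 .
\]
For small $\theta$, this forces $\rho\ge c/\theta$. By Lemma \ref{dual}, the residual has norm at least $\lambda\sqrt s\,\rho$ for $\lambda$ and for every larger penalty. Subtracting $\|z\|\le C\lambda\sqrt s$ proves (i).

(ii) Let $L$ be a large constant, and assume $\eta\le\theta/L$. If $\tau\ge\theta/L$, then \eqref{outer} gives $\rho\le C/\tau\le CL/\theta$, which suffices. Otherwise
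\[
|1-\sqrt\kappa|\ge\theta^2/5,\qquad \delta\le2\theta^2/L^2 .
\]
If $\kappa<1$, then \eqref{L2} and \eqref{Dsmall} give $\rho\le C/\theta$. If $\kappa>1$, take $u_0=L/\theta$ and $t_0=D_0=0$. Then $q\sqrt\kappa u_0\le1$, so $x_0\ge0$, and
\[
\sqrt\kappa\,u_0-\rho_0\ge L\theta/5-C\theta/L,\qquad C_1(\eta+\delta\rho_0)\le C\theta/L .
\]
Thus \eqref{adm} holds for large $L$, and \eqref{basic} gives $Q(\hat w)\le Q(w)\le CL^2/\theta^2$.

(iii) Here $q/\tau\to1$. By \eqref{outer}, every $w\in P$ satisfies $\tau\rho(w)\le1+o(1)$. By Lemma \ref{dual}, this gives the upper bound for all regression vectors at once.

For the lower bound, put $\delta'=|1-\kappa|+\delta$. Then $\delta'=o(\tau^2)$ and $\eta\le\delta'/\tau$. Take $t_0=0$, $D_0=C_3\delta'/\tau$ and $\sqrt\kappa u_0=r/q-D_0$. Then $x_0=0$ and $\rho_0=u_0\le C/\tau$, so \eqref{adm} holds for a large constant $C_3$. By \eqref{basic},
\[
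D(\hat w)\le CD_0+C/(\mu\tau^2)=o(\tau).
\]
Since $\rho\le C/\tau$, \eqref{L2} now gives $\rho_V\to0$, hence $x\to0$. Then \eqref{L3} gives $\tau\rho\ge1-o(1)$. As $\|\zeta\|=o(1/\tau)$, the claim follows. \qed

\section{Checking the geometric conditions}\label{check}

We prove Proposition \ref{geo}. Every estimate below holds outside an event of probability $C/n$. Assumption \ref{a2} gives
\[
p\le nm,\qquad a\le C\eta\sqrt n,\qquad \log n\le\eta^2a^2,\qquad \sqrt{\log n}\le C\eta^2\sqrt n .
\]
We use Gaussian concentration for Lipschitz functions, and two standard facts about a $d\times s$ standard Gaussian matrix $\Gamma$. Its norm is at most $\sqrt d+\sqrt s+t$ and, if $d\ge s$, its least singular value is at least $\sqrt d-\sqrt s-t$, each with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Also, for $d\ge s$, $\one^\top(\Gamma^\top\Gamma)^{-1}\one$ has the law of $s/\chi^2_{d-s+1}$ \cite[Theorem 3.2.12]{Mui}.

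\subsection{Control of the norms and of the noise}\label{norms}
Write $g_{kj}=g^\parallel_{kj}\CC_k+g^\perp_{kj}$ with $g_{kj}^\perp\perp\CC_k$. By concentration and a union bound,
\[
|g^\parallel_{kj}|+\big|\,\|g^\perp_{kj}\|-\sqrt n\,\big|\le Ca\qquad\text{for all }k,j .
\]
The same tail bounds give $|R-\sqrt n|\le Ca$. Now $r_{kj}$ is the length of the planar vector $(1+\fs g^\parallel_{kj},\fs\|g^\perp_{kj}\|)$, and $r$ is the length of $(1,\fs\sqrt n)$. Hence $|r_{kj}-r|\le C\fs a$, and $\fs a=q/\sqrt s\le q\eta$.

The space spanned by $V$ and $G$ has dimension at most $2K$ and is independent of $z$. So the projection of $z$ on it has norm at most $C\sigma\eta\sqrt n$, and the remaining component has norm $\sigma\sqrt n(1+O(\eta))$. This proves \eqref{radii}.

\subsection{Each cluster contains a ball}
Let $t^2=a^2-6\log n$, so that $a(1-C\eta^2)\le t\le C\sqrt n$. The Gaussian tail $\bar\Phi$ satisfies $m\bar\Phi(t)\ge cn^3/t\ge cn^{5/2}$. For a fixed unit vector $w$, it follows that
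\[
\mathbb P\Big(\max_j\ip{g_{kj}}{w}<t\Big)\le\exp(-cn^{5/2}).
\]
Take a union bound over $k$ and over a $1/n$-net of the sphere with at most $(3n)^n$ points. Passing from the net to the sphere costs at most $\max_{k,j}\|g_{kj}\|/n\le C/\sqrt n\le Ca\eta^2$. Thus
\[
\max_j\ip{g_{kj}}{w}\ge a(1-C\eta^2)\|w\|\qquad\text{for all $k$ and all }w\in\R^n .
\]
If $w\in P$, then $\ip{\CC_k+\fs g_{kj}}{\pm w}\le r+Cq\eta$ for all $k$ and $j$. Maximizing over $j$, $k$ and the sign gives \eqref{outer}.

\subsection{Control of the representatives}
Since $\fs|g^\parallel_{kj}|\le C\tau\eta$, the index $j_k$ minimizes the tangent $\fs\|g^\perp_{kj}\|/(1+\fs g^\parallel_{kj})$ of the angle between $X_{kj}$ and $\CC_k$. Therefore
\[
\|g^\perp_{kj_k}\|=(1+O(\tau\eta))\min_j\|g^\perp_{kj}\| .
\]
The minimum is a $1$-Lipschitz function of a Gaussian vector and has mean $R$. So it is within $C\sqrt{\log n}$ of $R$ for all $k\in S$, and $\|g^\perp_{kj_k}\|=R(1+O(\delta))$.

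The choice of $j_k$ depends only on the numbers $g^\parallel_{kj}$ and $\|g^\perp_{kj}\|$. The directions of the vectors $\epsilon_kg^\perp_{kj_k}$ are therefore independent and uniform in $\CC_k^\perp$. On an enlarged probability space, they are the directions of the projections on $\CC_k^\perp$ of the columns of an $n\times s$ standard Gaussian matrix $\Gamma$. These projections have norm $\sqrt n(1+O(\eta^2))$. It follows that
\[
G=\Gamma\Lambda+\CC_S\Lambda',
\]
where $\Lambda$ and $\Lambda'$ are diagonal, with entries $(R/\sqrt n)(1+O(\delta))$ and $O(a)$ respectively. In particular,
\[
\|\Pi G\|\le C(\sqrt K+\sqrt{\log n}+a)\le C\eta\sqrt n .
\]

The matrix $\Gamma_0=(I-\Pi)\Gamma$ is standard Gaussian with $d=n-\dim V$ rows, and both $d$ and $d-s+1$ equal $n(1+O(\eta^2))$. Its singular values lie in $[\sqrt n/2,2\sqrt n]$. By concentration of $\chi^2$ variables,
\[
\|\Gamma_0\one\|^2=sn(1+O(\eta^2)),\qquad
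\|\Gamma_0(\Gamma_0^\top\Gamma_0)^{-1}\one\|^2=\frac sn(1+O(\eta^2)).
\]
Since $B=\Gamma_0\Lambda$ and $U=\Gamma_0(\Gamma_0^\top\Gamma_0)^{-1}\Lambda^{-1}$, we obtain \eqref{spec} and \eqref{ones}.

\subsection{Control of the other columns}
Condition on $z$ and on $(j_k,g_{kj_k})_{k\in S}$, so that $w$ is fixed. The vectors $g_{kj}$ with $k\notin S$ remain standard Gaussian. For $k\in S$ and $j\ne j_k$, the vector $g_{kj}$ is a standard Gaussian conditioned on $X_{kj}$ being farther from $\CC_k$ than the representative. This event has probability at least $1/2$ unless the distance of the representative exceeds the median distance. The exception occurs for some $k$ with probability at most $s2^{-m}\le C/n$.

Outside it, each of these vectors satisfies $\mathbb P(|\ip{g_{kj}}{w}|>t\|w\|)\le4e^{-t^2/2}$. Take $t^2=2\log(pn)\le a^2+4\log n$. A union bound gives $|\ip{g_{kj}}{w}|\le a(1+C\eta^2)\|w\|$ for all columns other than the representatives. Under \eqref{inner}, we conclude that
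\[
|\ip{\CC_k+\fs g_{kj}}{w}|\le r-Cq\eta\le r_{kj}.
\]
This completes the proof of Proposition \ref{geo}. \qed

\section{Conclusion}

Incoherent centers and a small variance inside the clusters do not guarantee the fast rate at the usual tuning. For large clusters, strong signals and $n\asymp s\log m$, the error has a peak at $s_c\sim n/(2\log m)$. We have found the exact limit on each side of the peak, and its exact height when $\eta\ll\tau\ll1$. When both $\tau^2$ and $|1-\kappa|$ are $O(\eta^2)$, we prove only the lower bound $c\lambda^2s/\eta^2$, and we do not know whether it is sharp. Clusters of bounded size are also outside our analysis, since they do not behave like balls.

\end{document}
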